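# On the maximal order of affine invariant descent methods for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's step points downhill for every strongly convex potential, so a line search makes it globally convergent. We determine how much order can be gained without losing this property. We consider affine invariant methods without memory in $\mathbb R^m$, $m\ge2$, that use $r$ Jacobians and any fixed number of function values per step. Their rules are arbitrary apart from a weak continuity condition, and their order is understood locally uniformly in the map.

The maximal order of a descent method in this class is exactly $2r+1$. It is attained with one factorization per step, but only by evaluating the function behind the current iterate. Without such an evaluation, or if descent is required for all strongly monotone maps, the maximal order is exactly $2r$. Every method of the class with order above $2r+1$ also has an extraneous fixed point for some diffeomorphism. For $m\ge4$, we identify the descent methods of the class with the largest efficiency index.

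**Keywords:** Nonlinear equations, iterative methods, order barrier, frozen derivative, affine invariance, descent direction, efficiency.

**Mathematics Subject Classification:** 65H10, 65K05, 47J25.

## 1 Introduction

Let $F:\mathbb R^m\to\mathbb R^m$ be smooth and let $\alpha$ be a simple zero, that is, $F(\alpha)=0$ with $F'(\alpha)$ invertible. An iterative method replaces an approximation $x$ of $\alpha$ by a new one, $x_+$. If it has order $\rho$ and each step uses $r$ Jacobians and $s$ values of $F$, its efficiency index [16] is
$$EI=\rho^{1/(rm^2+sm)}. \tag{1}$$
The Jacobians dominate the cost, so it is usual to freeze $\Gamma=F'(x)^{-1}$ and compute
$$x^{(1)}=x\mp\Gamma F(x),\qquad x^{(j+1)}=x^{(j)}-\Gamma F(x^{(j)}),\qquad x_+=x^{(k)}. \tag{2}$$
For $k\ge2$ both signs give order $k+1$. The minus sign is the method of Traub [16] and Shamanskii [13]. The plus sign, whose first step moves away from the solution, is the family of Amat, Bermúdez, Hernández-Verón and Martínez [2]. Its two-step member,
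$$x_+=x-\Gamma\big(F(x+\Gamma F(x))-F(x)\big), \tag{3}$$
goes back to [9, 1]. The plus sign is preferred in [2] because (3) appears to have simpler dynamics.

This raises a general question. How much local order is compatible with the global properties of Newton's method, and does the reversed step help? We answer it for the descent property, within the class of affine invariant methods without memory defined in Section 2. For $m\ge2$ and $r$ Jacobians per step, the answer is the following.

| Requirement on the step | Maximal order |
|---|---|
| Descent for all strongly convex potentials | $2r+1$ |
| The same, with no value of $F$ taken behind $x$ | $2r$ |
| Descent for all strongly monotone maps | $2r$ |

The upper bounds hold however many function values, linear solves and factorizations are used. In this class the reversed step is therefore worth exactly one unit of order, and (3) is the first of a sequence of extremal methods.

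The known barriers for root-finding count evaluations. The conjecture of Kung and Traub [10] was recently proved by Colbrook [5], and a version for systems by Castro Marín [4]. Those bounds grow exponentially with the number of function values. Ours is closer to the stability barriers for differential equations [6, 17], to the need for negative steps in splitting methods [14], and to the study of spurious equilibria in [8]. We know of no earlier barrier of this kind for Newton-type methods.

Section 2 defines the class and constructs the extremal methods. Section 3 proves the barriers. Section 4 treats extraneous fixed points and efficiency. Section 5 gives a global convergence result and applies it to conservative systems.

## 2 Motivation

A smooth map $F$ is *strongly monotone* if $\langle F'(y)w,w\rangle\ge c\|w\|^2$ for some $c>0$ and all $y,w$. If in addition $F=\nabla V$, we call $V$ a *strongly convex potential*.

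Method (3) has two properties that its error equation does not show. Put $u=\Gamma F(x)$. If $F$ is injective, then $x_+=x$ forces $u=0$, so there are no extraneous fixed points. If $F=\nabla V$ with $V$ strongly convex, then $\Gamma$ is symmetric and, for $u\neq0$,
$$\langle F(x),x_+-x\rangle=-\langle u,F(x+u)-F(x)\rangle<0 .$$

The neighbouring methods behave differently. The increasing function $F(t)=1+t-t^2+t^3$ has a negative zero. From $x=0$, Traub's two-step method and the three-step method of [2] both return $x_+=1$. We want to know whether a better formula could avoid this.

A *method* first evaluates $F(x)$ and $F'(x)$, and then follows a fixed finite list of further evaluations of $F$ or $F'$. Each new evaluation point, and finally $x_+$, is given by a rule
$$x+\Phi(f_1,\dots,f_i;J_1,\dots,J_l),$$
where the $f_j$ and $J_j$ are the values and Jacobians found so far. Throughout the paper every rule satisfies two conditions.

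**(A1)** *Affine invariance* [7]. For all invertible matrices $S,T$,
$$\Phi(Sf_1,\dots,Sf_i;SJ_1T,\dots,SJ_lT)=T^{-1}\Phi(f_1,\dots,f_i;J_1,\dots,J_l).$$

**(A2)** When all the $J_j$ equal one invertible matrix, $\Phi$ is defined for all $f_1,\dots,f_i$ and is continuous in them.

The class contains (2), Jarratt's method and the usual multipoint methods whose weights are functions of the matrices $\Gamma F'(y)$. It does not contain methods with memory, with componentwise divided differences, or with weights built from Euclidean norms.

A method has *order at least $\rho$* if, for every $F$ and simple zero $\alpha$, there are $N,C,\delta$ such that
$$\|x_+-\alpha\|\le C\|x-\alpha\|^\rho\qquad\text{for }\|x-\alpha\|\le\delta .$$
We require this for $F$ and for every smooth map that vanishes at $\alpha$ and is $\delta$-close to $F$ in the $C^N$ norm on the unit ball about $\alpha$. For smooth rules, this uniformity follows from the classical definition by Taylor's theorem.

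A method is a *descent method* if the step is defined and
$$\langle F(x),x_+-x\rangle<0 \tag{4}$$
whenever $F$ is the gradient of a strongly convex potential and $F(x)\ne0$. It is a *monotone descent method* if the same holds for every strongly monotone $F$. It is *forward* if, for invertible affine $F$, it evaluates $F$ only on the half-line from $x$ through $\alpha$.

We now construct descent methods of high order. Let
$$Q(h)=\sum_{l=1}^r w_l\,h(\theta_l),\qquad 0=\theta_1<\dots<\theta_r<1,\quad w_l>0,$$
be the Radau rule on $[0,1]$, which is exact up to degree $2r-2$. We need a second rule with the opposite error. This is the idea of Laurie's anti-Gaussian rules [11], realized here by a step density.

**Lemma 1** *There is a step function $\omega=\sum_j\omega_j\mathbf 1_{[a_j,b_j]}$, with at most $2r$ terms and all $\omega_j>0$, such that*
$$\int_{\mathbb R}h\,\omega\,dt=2Q(h)-\int_0^1h\,dt\qquad(\deg h\le 2r-1). \tag{5}$$

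**Proof:** Let $\Lambda(h)$ be the right-hand side. Suppose that $\Lambda$ is not in the convex cone generated by the functionals $h\mapsto\int_a^bh$, $a<b$. By separation, there is a polynomial $h\ne0$ of degree at most $2r-1$ with $\Lambda(h)\le0$ and $\int_a^bh\ge0$ for all $a<b$. Then $h\ge0$ on $\mathbb R$, so $\deg h\le2r-2$ and $\Lambda(h)=\int_0^1h>0$. This is a contradiction. Carathéodory's theorem bounds the number of terms. □

Let $z$ be the result of $2r-1$ steps of (2) with the minus sign, and put
$$B=\sum_{l=1}^r w_lF'\big(x+\theta_l(z-x)\big),\qquad P=\sum_{j=0}^{2r}(I-\Gamma B)^j\,\Gamma,\qquad v=PF(x).$$
We consider the methods
$$x_+=x-B^{-1}F(x), \tag{6}$$
$$x_+=x-P\sum_j\omega_j\big(F(x-a_jv)-F(x-b_jv)\big). \tag{7}$$
Both use $r$ Jacobians and satisfy (A1) and (A2). Method (6) is a quadrature variant of Newton's method in the manner of [18]. Scalar methods of order $2r$ with $r$ derivatives are due to Brent [3]. Method (7) factorizes only $F'(x)$, and for $r=1$ and $\omega=\mathbf 1_{[-1,0]}$ it is (3).

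**Theorem 2** *Method (6) is a forward monotone descent method of order at least $2r$. Method (7) is a descent method of order at least $2r+1$.*

**Proof:** For affine $F$, method (6) evaluates $F$ only at $x$ and $\alpha$, so it is forward. If $F$ is strongly monotone, the symmetric part of $B$ is positive definite, which gives (4).

Method (7) can be written as
$$x_+=x-P\tilde Bv,\qquad \tilde B=\int F'(x-tv)\,\omega(t)\,dt .$$
For a strongly convex potential, $\Gamma$, $B$ and $\tilde B$ are symmetric positive definite. So is
$$P=\Gamma^{1/2}\,\pi\big(I-\Gamma^{1/2}B\Gamma^{1/2}\big)\,\Gamma^{1/2},$$
because $\pi(t)=1+t+\dots+t^{2r}$ is positive on $\mathbb R$. Hence $\langle F(x),x_+-x\rangle=-\langle v,\tilde Bv\rangle<0$ when $F(x)\neq0$.

For the orders, write $e=x-\alpha$, $O_j=O(\|e\|^j)$, $H(t)=F'(x-te)$ and $\bar H=\int_0^1H\,dt$, so that $F(x)=\bar He$. On bounded intervals, $H$ agrees up to $O_{2r}$ with a polynomial of degree $2r-1$ whose coefficient of $t^j$ is $O_j$. Since $z=\alpha+O_{2r}$,
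$$B=Q(H)+O_{2r},\qquad E:=B-\bar H=O_{2r-1}.$$
Thus $B^{-1}F(x)=(I-B^{-1}E)e=e+O_{2r}$, which gives the order of (6).

Next, $PB=I-(I-\Gamma B)^{2r+1}=I+O_{2r+1}$, so $v=e+O_{2r}$. By (5),
$$\tilde B=2Q(H)-\bar H+O_{2r}=B+E+O_{2r}.$$
Therefore
$$P\tilde Bv=(I+B^{-1}E)(I-B^{-1}E)e+O_{2r+1}=e+O_{4r-1}+O_{2r+1}=e+O_{2r+1}. \tag{8}$$
All constants depend only on $\|F'(\alpha)^{-1}\|$ and on bounds for finitely many derivatives of $F$. □

For $r=2$ there is a simple variant. With $z$ as above, take $B=\frac12(F'(x)+F'(z))$, $v=B^{-1}F(x)$, $c=\frac12(x+z)$ and
$$x_+=x-\tfrac1{\sqrt5}B^{-1}\Big(F\big(c+\tfrac{\sqrt5}2v\big)-F\big(c-\tfrac{\sqrt5}2v\big)\Big). \tag{9}$$
It is a descent method for the same reason as (7). Let $\tilde B$ be the mean of $F'$ between the two points in (9), and let $H_2=\frac12H''(\frac12)$. Up to $O_4$, the matrices $\bar H$, $B$ and $\tilde B$ equal $H(\frac12)$ plus $\frac1{12}H_2$, $\frac3{12}H_2$ and $\frac5{12}H_2$, respectively. Hence $E=O_2$ and $\tilde B=B+E+O_4$, and the computation in (8) gives order five.

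## 3 Order barriers

From now on $m\ge2$. We shall test a method on nonlinear maps whose Jacobians coincide at all the points where the method evaluates them.

### 3.1 Recurrence relations

We first show that on such maps every method is a linear recurrence. The principle that affine invariance dictates the form of a method is known for numerical integrators [12].

**Lemma 3** *For each rule there are real numbers $a_j$ such that*
$$\Phi(f_1,\dots,f_i;J,\dots,J)=\sum_ja_jJ^{-1}f_j .$$

**Proof:** By (A1) we may take $J=I$. Regard $\Phi$ as a function of the matrix $X=[f_1\cdots f_i]$. Taking $T=S^{-1}$ in (A1) gives $\Phi(SX)=S\Phi(X)$ for invertible $S$, and by (A2) for every $S$.

For a row vector $w$, let $\varphi(w)$ be the first component of $\Phi(e_1w)$. The choice $S=e_1\ell^T$ gives
$$\ell^T\Phi(X)=\varphi(\ell^TX)\qquad(\ell\in\mathbb R^m).$$
The left side is linear in $\ell$. Since $m\ge2$, any two row vectors occur as rows of some $X$, so $\varphi$ is linear. Writing $\varphi(w)=wa$, we obtain $\Phi(X)=Xa$. □

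Place the current iterate at $x=0$. Lemma 3 gives linear forms $Y_1,\dots,Y_s$, $Z_1,\dots,Z_r$ and $D$ in the variables $f_1,\dots,f_s$. They describe the points where $F$ is evaluated, the points where $F'$ is evaluated, and the negative of the step. Here $Y_1=Z_1=0$, and $Y_i$ involves only $f_1,\dots,f_{i-1}$. The coefficients are real numbers, so the forms act on scalars as well as on vectors.

The *run* on a map $G$ is the recurrence
$$y_i=Y_i(f),\qquad f_i=G(y_i),\qquad i=1,\dots,s. \tag{10}$$
Induction over the list of evaluations gives the following fact.

**(R)** *Let $f$ be the run on $J^{-1}F$. If $F'(Z_l(f))=J$ for every $l$, then the method applied to $F$ at $x=0$ is defined and returns $x_+=-D(f)$.*

If $Y_i=Y_j$ as forms with $i<j$, we replace $f_j$ by $f_i$ everywhere and delete the index $j$. This changes no run, so we may assume that the $Y_i$ are distinct.

We call $i\ne j$ *parallel* if $Y_i-Y_j=\gamma_{ij}f_1$ for a number $\gamma_{ij}$, which is then nonzero. This divides the indices into classes.

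**Lemma 4** *Let $q_1\in\{0,1\}$. There are real numbers $q_2,\dots,q_s$ such that, with $p_i=Y_i(q)$,*
$$(p_i-p_j)(q_i-q_j)>0\qquad(i\ne j),$$
*except that $p_i=p_j$ when $q_1=0$ and $i,j$ are parallel.*

**Proof:** Choose $q_2,q_3,\dots$ in turn, so that $p_i<p_j$ implies $q_i<q_j$ among the indices already treated. At stage $n$ the number $p_n$ is known, and this condition confines $q_n$ to a nonempty open interval. In that interval, avoid the finitely many values that annihilate a form $Y_i-Y_j$ whose last variable is $f_n$. The only differences not treated in this way are the forms $\gamma_{ij}f_1$, which vanish exactly when $q_1=0$. □

**Lemma 5** *Let $F$ be strongly monotone, let $z\in\mathbb R^m$, and let $J$ have positive definite symmetric part. We can change $F$ in an arbitrarily small neighbourhood of $z$ so that it remains strongly monotone, keeps its value at $z$, and satisfies $F'(z)=J$. If $F$ is a gradient and $J$ is symmetric, the new map can be taken to be a gradient.*

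**Proof:** Put $M=J-F'(z)$ and $w=y-z$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let $\chi(w)=\chi_0(\varepsilon\log\|w\|)$, with $\chi(0)=1$. Then $\|w\|^j\|\chi^{(j)}(w)\|=O(\varepsilon)$ for $j=1,2$.

Add $\chi Mw$ to $F$, or add $\nabla\big(\frac12\chi\langle Mw,w\rangle\big)$ in the gradient case. The value at $z$ is unchanged and the Jacobian there becomes $J$. On the support of $\chi$, the new Jacobian is $(1-\chi)F'(z)+\chi J+o(1)$ as $\varepsilon\to0$. Its symmetric part is therefore uniformly positive definite. □

The next lemma is the central step. It shows that a descent method can combine function values only through differences taken parallel to the Newton direction.

**Lemma 6**

*(i) Suppose that $\langle F(x),x_+-x\rangle\le0$ whenever $F$ is the gradient of a strongly convex potential and the step is defined. Then*
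$$D=\lambda_0f_1+\sum_{i,j\ \mathrm{parallel}}\lambda_{ij}\,\frac{f_i-f_j}{\gamma_{ij}},\qquad \lambda_0,\lambda_{ij}\ge0. \tag{11}$$

*(ii) If the same inequality holds for all strongly monotone $F$, then $D$ is a multiple of $f_1$.*

**Proof:** (i) Let $\mathcal K$ be the open cone of vectors $\xi\in\mathbb R^s$ such that $\xi_1>0$ and $(\xi_i-\xi_j)/\gamma_{ij}>0$ for all parallel pairs. It contains the scalar run on $t\mapsto t+1$. It is therefore nonempty, and its closure is given by the corresponding weak inequalities. By Farkas' lemma, it suffices to prove that $D(\xi)\ge0$ on $\mathcal K$.

Fix $\xi\in\mathcal K$ and put $t_i=Y_i(\xi)$. For parallel indices $t_i-t_j=\gamma_{ij}\xi_1$, so the data $(t_i,\xi_i)$ are strictly increasing within each class. They need not be increasing across classes, and we use a second coordinate to separate the classes.

Take $p,q$ from Lemma 4 with $q_1=0$. Choose a continuous piecewise linear function whose slope between consecutive values of $p$ lies strictly between the $q$'s attached to the left end and those attached to the right end. Its values $U_i$ at the points $p_i$ are constant on classes and satisfy
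$$U_j>U_i+q_i(p_j-p_i)\qquad\text{for $i,j$ in different classes.}$$
The same construction, applied to $(t_i,\xi_i)$ in each class separately, gives numbers $W_i$ with
$$W_j>W_i+\xi_i(t_j-t_i)\qquad\text{for $i,j$ parallel.}$$
Set
$$f_i=\xi_ie_1+Kq_ie_2,\qquad y_i=Y_i(f)=t_ie_1+Kp_ie_2,\qquad V_i=W_i+K^2U_i .$$
For large $K$ we obtain
$$V_j>V_i+\langle f_i,y_j-y_i\rangle\qquad\text{for all }i\ne j .$$

These are strict convex interpolation conditions (compare [15]). Consider
$$\max_i\big\{V_i+\langle f_i,y-y_i\rangle+\varepsilon\|y-y_i\|^2\big\}.$$
For small $\varepsilon>0$, only the $i$-th term is active near $y_i$. Convolution with a radial mollifier of small support gives a strongly convex potential $V$ with $\nabla V(y_i)=f_i$. Thus $f$ is the run on $\nabla V$.

By Lemma 5 we may also arrange that the Hessian is $I$ at every point $Z_l(f)$, without changing the gradients at the $y_i$. Since $f_1=\xi_1e_1$, (R) gives
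$$0\ge\langle\nabla V(0),x_+\rangle=-\xi_1D(\xi).$$

(ii) Let $f_n$ be the last variable in $D$, with coefficient $b\ne0$, and suppose that $n\ge2$. Define $J$ by $Je_1=e_1+e_2$, $Je_2=e_2-e_1$ and $Je_j=e_j$ for $j>2$. Its symmetric part is $I$, and $\langle Je_1,J^{-1}e_2\rangle=1$.

Take $p,q$ from Lemma 4 with $q_1=1$. Choose a smooth $g$ with $g(p_i)=q_i$ and with $g'$ between two positive constants. Given $\sigma\in\mathbb R$, choose a smooth compactly supported $\psi$ that vanishes at $p_1,\dots,p_{n-1}$ and has $\psi(p_n)=\sigma$. For $w\perp e_1$, put
$$F(te_1+w)=g(t)Je_1+\psi(t)e_2+Kw .$$
This map is strongly monotone for large $K$. The run on $J^{-1}F$ has $f_i=q_ie_1$ for $i<n$ and $f_n=q_ne_1+\sigma J^{-1}e_2$.

Use Lemma 5 to make $F'=J$ at the points $Z_l(f)$ without changing the run. Then (R) gives
$$\langle F(0),x_+\rangle=-D(q)-b\sigma .$$
This is positive for a suitable $\sigma$, which is a contradiction. □

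We now relate these sign conditions to the order. For a polynomial $\phi$, consider the scalar run on
$$g(t)=t-1+\eta\,\phi(t). \tag{12}$$
Let $c_i$ be its points when $\eta=0$, so that $y_i=c_i+O(\eta)$. The method is forward exactly when all $c_i\ge0$. A method of order greater than one is exact on affine maps, by scaling. For such a method, $D(f)=f_1=-1$ when $\eta=0$.

**Lemma 7** *Suppose that there is a finite, compactly supported measure $\mu\ge0$ such that the run on (12) satisfies*
$$D(f)=f_1\Big(1+\eta\int\phi'\,d\mu+O(\eta^2)\Big), \tag{13}$$
*uniformly for $\phi$ of bounded degree and with bounded coefficients. Then the order is at most $2r+1$. If $\mu$ is carried by $[0,\infty)$, it is at most $2r$.*

**Proof:** Take $\kappa=2$ in the first case and $\kappa=1$ in the second. For $\tau=(\tau_2,\dots,\tau_r)$, put
$$h(t)=t^\kappa\prod_{l=2}^r(t-\tau_l)^2,\qquad \phi(t)=\int_1^th,\qquad n=\deg h=2r-2+\kappa .$$
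In both cases $h\ge0$ on $[0,1]$ and on the support of $\mu$.

The numbers $Z_l(f)$ of the run on (12) are polynomials in $(\tau,\eta)$, and they do not depend on $\tau$ when $\eta=0$. The implicit function theorem therefore gives a continuous $\tau(\eta)$, for small $\eta$, with $\tau_l=Z_l(f)$ for $l=2,\dots,r$. With this choice, $h$ vanishes at every $Z_l(f)$, including $Z_1=0$.

Define $G(te_1+w)=g(t)e_1+w$ for $w\perp e_1$. This map vanishes at $e_1$, and its Jacobian is $I$ at all the points required in (R). Since $f_1=-1-\eta\int_0^1h$, the method applied to $G$ at $0$ returns
$$x_+=\Big(1+\eta\int_0^1h\,dt+\eta\int h\,d\mu+O(\eta^2)\Big)e_1 .$$
Hence $\|x_+-e_1\|\ge c\eta$ for some $c>0$ and all small $\eta>0$.

Finally, put $\eta=\delta_1\varepsilon^n$ and $F_\varepsilon(y)=\varepsilon G(e_1+y/\varepsilon)$. This map vanishes at $0$. It differs from the identity by a polynomial of degree $n+1$ whose coefficients are $O(\delta_1)$, uniformly for $0<\varepsilon\le1$. For a small fixed $\delta_1$, the definition of order thus applies to all the $F_\varepsilon$ with the same constants.

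By (A1), the step from $-\varepsilon e_1$ leaves an error of at least $c\delta_1\varepsilon^{n+1}$. Letting $\varepsilon\to0$ gives $\rho\le n+1$. □

### 3.2 Main result

**Theorem 8** *Let $m\ge2$ and $r\ge1$. Consider the methods satisfying (A1) and (A2) that use $r$ Jacobians and any fixed number of function values per step.*

*(i) The maximal order of a descent method is $2r+1$.*

*(ii) The maximal order of a forward descent method is $2r$.*

*(iii) The maximal order of a monotone descent method is $2r$.*

*Moreover, suppose that a method has order greater than $2r+1$, or is forward and has order greater than $2r$. Then there are a strongly convex potential $V$ and a point $x$ at which the step is defined and*
$$V\big(x+t(x_+-x)\big)>V(x)\qquad\text{for every }t>0. \tag{14}$$

**Proof:** Theorem 2 shows that the three orders are attained.

Let a method of order greater than one satisfy the hypothesis of Lemma 6(i). In the run on (12), a parallel pair has $y_i-y_j=\gamma_{ij}f_1$. Hence $c_i\ne c_j$ and
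$$\frac{f_i-f_j}{\gamma_{ij}}=f_1\Big(1+\eta\,\frac{\phi(y_i)-\phi(y_j)}{y_i-y_j}\Big)=f_1\Big(1+\eta\int\phi'\,d\mu_{ij}+O(\eta^2)\Big),$$
where $\mu_{ij}$ is the uniform probability measure on the interval between $c_i$ and $c_j$. The case $\eta=0$ of (11) gives $\lambda_0+\sum\lambda_{ij}=1$. Therefore (13) holds with $\mu=\sum\lambda_{ij}\mu_{ij}$, and Lemma 7 gives $\rho\le2r+1$.

If the method is forward, $\mu$ is carried by $[0,\infty)$, so $\rho\le2r$. For a monotone descent method, Lemma 6(ii) gives (13) with $\mu=0$, and again $\rho\le2r$.

A method as in the last assertion must therefore violate the hypothesis of Lemma 6(i). So $\langle\nabla V(x),x_+-x\rangle>0$ for some $V$ and $x$, and (14) follows from convexity. □

When the step depends continuously on $x$, (14) holds on an open set of starting points. A line search over positive step lengths that insists on decreasing $V$ cannot move from any of them.

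The barrier does not extend to $m=1$. There one may clip any step to the interval between $-\frac12\Gamma F(x)$ and $-2\Gamma F(x)$. For a method of order greater than one, this preserves (A1), (A2) and the order, and it ensures descent.

In any dimension one may also test (4) and fall back on Newton's step when the test fails. Such a switch lies outside our class. Theorem 8 says that above order $2r+1$ some departure from (A1) or (A2) is unavoidable.

## 4 Efficiency analysis and dynamics

The other property of (3), the absence of extraneous fixed points, obeys the same upper bound.

**Theorem 9** *Let $m\ge2$, and let a method satisfying (A1) and (A2) use $r$ Jacobians. Suppose that its order exceeds $2r+1$, or that it is forward and its order exceeds $2r$. Then there are a diffeomorphism $F$ of $\mathbb R^m$ and a point $x$ with $x_+=x$ and $F(x)\ne0$.*

**Proof:** Every injective map on a finite subset of $\mathbb R^m$ extends to a diffeomorphism whose Jacobian is $I$ on that subset. Indeed, since $m\ge2$, the points can be moved smoothly to their images while remaining distinct. Take a compactly supported time-dependent vector field that equals the velocity of each moving point in a neighbourhood of that point. Its flow gives the extension.

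Call a linear form *safe* if it is nonzero on the run on every diffeomorphism $G$ with $G(0)\ne0$. Suppose that the conclusion fails. Then $D$ is safe, by the extension property and (R).

Let $L$ be a safe form whose last variable is $f_n$, with $n\ge2$. Write $L=b\,(f_n-L')$, where $L'$ involves only earlier variables. We claim that $L'=f_j$ for some $j<n$.

Otherwise, for generic $f_1,\dots,f_{n-1}$, the points $y_1,\dots,y_n$ are distinct, the vectors $f_1,\dots,f_{n-1},L'(f)$ are distinct, and $f_1\ne0$. Setting $f_n=L'(f)$ and extending to a diffeomorphism gives a run with $L=0$. This proves the claim.

Thus $L=b(f_n-f_j)$. The form $Y_n-Y_j$ is again safe, since its vanishing implies that of $L$, and its last variable has a smaller index. Starting from $L_0=D$, we obtain a finite chain
$$L_a=b_a(f_{i_a}-f_{j_a}),\qquad L_{a+1}=Y_{i_a}-Y_{j_a},$$
which ends with a nonzero multiple of $f_1$.

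In the run on (12) with $\eta=0$, we have $L_a=b_aL_{a+1}$. So every $L_a$ is nonzero there, and $c_{i_a}\ne c_{j_a}$. For small $\eta$,
$$L_a=b_aL_{a+1}\Big(1+\eta\int\phi'\,d\mu_a+O(\eta^2)\Big),$$
where $\mu_a$ is the uniform probability measure between $c_{i_a}$ and $c_{j_a}$. Multiplying these relations, and using $D(f)=f_1$ at $\eta=0$, gives (13) with $\mu=\sum_a\mu_a$. Lemma 7 now contradicts the assumed order. □

For $r=1$, method (3) shows that the bound $2r+1$ in Theorem 9 is sharp. For $r=2$, use (9) with $B^{-1}$ replaced by
$$\exp\Big(\sum_{j=1}^4\frac{(I-\Gamma B)^j}{j}\Big)\Gamma ,$$
which is always invertible and equals $B^{-1}+O_5$. We have not determined whether Theorem 9 is sharp for $r\ge3$.

Theorems 8 and 9 give a precise form to the preference for (3) in [2]. For $m\ge2$, it is the only method of the form (2), with $k\ge2$ and either sign, that is a descent method. It is also the only one with no extraneous fixed points on diffeomorphisms.

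**Corollary 10** *Let $m\ge4$. Every descent method satisfying (A1) and (A2) has*
$$EI\le3^{1/(m^2+2m)}.$$
*Equality holds exactly for the methods*
$$x_+=x-\Big(1-\frac1\gamma\Big)u-\frac1{\gamma^2}\,\Gamma\big(F(x+\gamma u)-F(x)\big),\qquad u=\Gamma F(x),\quad\gamma\ge1. \tag{15}$$
*Among these, only $\gamma=1$, which is (3), has no extraneous fixed point for any diffeomorphism.*

**Proof:** If $r\ge2$, then
$$3^{(rm+1)/(m+2)}\ge3^{(4r+1)/6}>2r+1,$$
so Theorem 8 and (1) give strict inequality. If $r=s=1$, the method is forward and $\rho\le2$. If $r=1$ and $s\ge3$, then $\rho\le3$. In both cases the inequality is again strict.

Equality thus requires $r=1$, $s=2$ and $\rho=3$. By Lemmas 3 and 6, the step is then
$$-(1-\lambda)u-\frac\lambda\gamma\,\Gamma\big(F(x+\gamma u)-F(x)\big)=-u-\frac{\lambda\gamma}2\,\Gamma F''(x)(u,u)+O_3,$$
with $0\le\lambda\le1$. Since $\alpha-x=-u-\frac12\Gamma F''(x)(u,u)+O_3$, order three means $\lambda\gamma=1$. This gives (15). Conversely, these methods satisfy (4) by the computation used for (3).

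By the proof of Theorem 9, absence of extraneous fixed points forces $D$ to be a multiple of $f_2-f_1$. This means $\gamma=1$. □

## 5 Global convergence

Let $d(x)=x_+-x$ be the step of (7). We combine it with the standard backtracking rule. Put $x_{n+1}=x_n+t_nd(x_n)$, where $t_n$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$V\big(x_n+t\,d(x_n)\big)\le V(x_n)+\tfrac14t\,\langle\nabla V(x_n),d(x_n)\rangle. \tag{16}$$

**Theorem 11** *For every strongly convex potential $V$ and every $x_0$, this sequence converges to the minimizer $\alpha$. Moreover, $t_n=1$ for large $n$, and*
$$\|x_{n+1}-\alpha\|=O\big(\|x_n-\alpha\|^{2r+1}\big).$$

**Proof:** By Theorem 2 the line search terminates, and the iterates stay in a compact sublevel set of $V$. Suppose that $\bar x\ne\alpha$ is a cluster point. The map $d$ is continuous and $\langle\nabla V(\bar x),d(\bar x)\rangle<0$, so one fixed trial value of $t$ satisfies (16) throughout a neighbourhood of $\bar x$. Each visit to a small such neighbourhood lowers $V$ by a fixed positive amount. This is impossible, so $x_n\to\alpha$.

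Near $\alpha$ we have $d(x)=-e+o(\|e\|)$, and hence
$$V(x+d)-V(x)=-\tfrac12\langle V''(\alpha)e,e\rangle+o(\|e\|^2),$$
$$\langle\nabla V(x),d\rangle=-\langle V''(\alpha)e,e\rangle+o(\|e\|^2).$$
So $t=1$ is eventually accepted, and Theorem 2 gives the order. □

### 5.1 Application

Consider the conservative problem
$$x''(t)+\phi(x(t))=0,\qquad x(0)=x(1)=0,$$
with $\phi$ smooth. As in [2], we discretize it by central differences with $h=1/(m+1)$. Up to a sign, which affects none of our methods, the resulting system is $\nabla V=0$, where
$$V(x_1,\dots,x_m)=\frac12\sum_{j=0}^m(x_{j+1}-x_j)^2-h^2\sum_{j=1}^m\int_0^{x_j}\phi(t)\,dt,\qquad x_0=x_{m+1}=0 .$$

The Hessian of the first term has smallest eigenvalue $4\sin^2(\pi h/2)\ge8h^2$. Hence $V$ is strongly convex on every mesh whenever $\sup\phi'<8$. This covers, for example, $\phi(x)=c-\sinh x$ and $\phi(x)=c+x-x^3$. It does not cover the particular cubic used in [2], whose derivative is unbounded above.

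Under this condition, method (7) with (16) converges to the unique discrete solution from every starting vector. It has order at least $2r+1$ and needs one tridiagonal factorization per step. In particular, method (3) with (16) converges globally and cubically, with no Kantorovich condition on the starting point.
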